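# A Short Proof of the Optimal Memorization Capacity of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kajitsuka & Sato (2025) proved that a Transformer of width 14 and depth $\tilde O(\sqrt N)$, with one averaging attention layer, can memorize the next-token labels of $N$ token-wise separated sequences. We give a short, self-contained proof of this theorem, including its precise bounds on depth and bit complexity. The earlier construction stores inputs and labels as records, then decodes and matches them. We instead store the biases of a one-hidden-layer interpolant and add up its neurons, so nothing has to be matched. The resulting network consists of three update rules on four coordinates, and two short counting arguments supply the rest of the proof. The width drops from 14 to 4, and the sequence-to-sequence and limited-precision upper bounds follow from the same construction.

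## 1 Introduction

A basic question about the Transformer (Vaswani et al., 2017) is how large it must be to fit a given amount of data. For next-token prediction on separated tokens, Kajitsuka & Sato (2025) settled this up to logarithmic factors. They showed that $\tilde O(\sqrt N)$ parameters suffice for $N$ sequences and that $\Omega(\sqrt N)$ are necessary.

The lower bound is a quick reduction to a known VC-dimension estimate. The upper bound, their main theorem, takes much more work. It rests on eleven lemmas, five of which are quoted from other papers. It also needs a memorizing network that outputs zero on a large set of additional inputs. To obtain one, the construction of Vardi et al. (2022) has to be reopened and each stage checked on those inputs.

This paper proves the upper bound from scratch. The main idea is to interpolate first and compress afterwards. A function on a separated subset of the line is a sum of trapezoids, one for each nonzero value. If the points are far enough apart, all slopes can be $\pm1$, and the function takes the form

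$$
\sum_{l}(-1)^l\max(0,\,x-\beta_l),\qquad \beta_l\in\mathbb Z .
$$

The list of biases $\beta_l$ then describes inputs and labels together, and inputs with value zero cost nothing. A deep network evaluates the sum by reading the relevant biases from the digits of one integer.

We keep the layout used by Kajitsuka & Sato: weight the tokens, average the weights, and look up the label. The simplification lies in how the weights are chosen and how the lookup is performed.

## 2 Related Work

### Memorization capacity

Park et al. (2021) memorized separated points with sublinearly many parameters, starting from a random projection to the line. We begin in the same way. Vardi et al. (2022) reached $\tilde O(\sqrt N)$ parameters. They cut the sorted points into groups and pack each group into two integers, one for inputs and one for labels. Both are decoded with pairs of triangle-map orbits, and a matching test releases the correct label. Yang & Yang (2026) extended this extract-and-match scheme to general widths and depths, with an adjustable group size. Siegel (2023) gave a related encoding of integer vectors of bounded $\ell^1$ norm.

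We borrow three devices from the literature:

- reading a weight bit by bit with threshold units (Bartlett et al., 1998; 2019);
- selecting one long weight for each group of inputs (Yarotsky, 2018; Vardi et al., 2022);
- accumulating the neurons of a shallow network along a deep one (see, e.g., Hanin, 2019).

We have not found the encoding by biases in earlier memorization proofs.

### Expressivity of Transformers

Yun et al. (2020) introduced contextual mappings, which assign an id to each token in its context. Kim et al. (2023) used them to memorize $N$ sequences of length $n$ with $\tilde O(n+\sqrt{nN})$ parameters. Kajitsuka & Sato (2024) showed that one softmax layer can compute such a mapping.

Kajitsuka & Sato (2025) then observed that the counts of at most $N$ tokens distinguish $N$ multisets, which is a form of the theorem of Bondy (1972). They turn the count vectors into scalar ids by projecting and rounding. Our Lemma A.1 chooses integer weights during the Bondy-type induction itself, which makes those further steps unnecessary. Table 1 compares the two proofs.

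**Table 1.** The two proofs of the upper bound. Lemma numbers refer to the respective papers.

| | Kajitsuka & Sato (2025) | This paper |
|---|---|---|
| Token ids | Lemmas C.2, G.1 | Lemma C.1 |
| Sequence ids | Lemmas B.1–B.3 | Lemma A.1 |
| Lookup | Lemmas C.1, G.2–G.6 | Lemma B.1 |
| Lemmas quoted without proof | 5 | 0 |
| Feed-forward skip connections | deferred to Kim et al. (2023) | included |
| Width | 14 | 4 |

## 3 Preliminaries

### 3.1 Notation

We write $[m]=\{1,\dots,m\}$ and $\sigma(x)=\max(0,x)$. Norms are Euclidean, logarithms are to base 2, and $\lesssim$ hides an absolute constant. A set is **$\Delta$-separated** if its distinct elements are at distance at least $\Delta$. We write $\mathbf X\sim\mathbf X'$ if the two matrices differ by a permutation of columns.

### 3.2 Transformer block

We use the architecture of Kajitsuka & Sato (2025). A block acts on $\mathbf Z\in\mathbb R^{m\times n}$ by two layers in turn.

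**Self-attention layer**: with $H$ heads of size $s$ and a column-wise softmax,

$$
\mathbf Z\mapsto \mathbf Z+\sum_{h=1}^H\mathbf W^{(O)}_h\mathbf W^{(V)}_h\mathbf Z\;\mathrm{softmax}\big[(\mathbf W^{(K)}_h\mathbf Z)^\top(\mathbf W^{(Q)}_h\mathbf Z)\big].
$$

**Feed-forward layer**: with $q$ hidden neurons, each column $\mathbf h$ is updated by

$$
\mathbf h\mapsto \mathbf h+\mathbf W^{(2)}\sigma(\mathbf W^{(1)}\mathbf h+\mathbf b^{(1)})+\mathbf b^{(2)} .
$$

A Transformer consists of $L$ blocks between token-wise linear maps $\mathcal E_{\rm in}:\mathbb R^d\to\mathbb R^m$ and $\mathcal E_{\rm out}:\mathbb R^m\to\mathbb R$. Its **depth** is $L$ and its **width** is $\max(m,sH,q)$.

Setting $\mathbf W^{(O)}=0$ switches an attention layer off. Setting $\mathbf W^{(K)}=\mathbf W^{(Q)}=0$ gives a **uniform attention** layer $\mathcal F^{\rm(UA)}$, which adds $\mathbf W^{(O)}\mathbf W^{(V)}$ times the average column to every column.

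We always take $m=4$, $q=2$ and $s=H=1$, and we call the coordinates of a column $(x,w,t,z)$. Define

$$
\theta(a)=\sigma(a+1)-\sigma(a),
$$

so that $\theta(a)=1$ for $a\ge0$ and $\theta(a)=0$ for $a\le-1$. For a constant vector $\mathbf c$ and an affine function $\ell$ of the column, one feed-forward layer can add $\mathbf c\,\theta(\ell)$ to the column.

### 3.3 Bit complexity

The **bit complexity** of a model is the largest number of bits needed to write one of its parameters. Our parameters are all integers, except for those of $\mathcal E_{\rm in}$, which are dyadic rationals.

## 4 Memorization Capacity of Transformers

### 4.1 Problem setting

We are given sequences $\mathbf X^{(1)},\dots,\mathbf X^{(N)}\in\mathbb R^{d\times n}$. Let $\mathcal V$ be the set of their columns, or tokens, so that $|\mathcal V|\le nN$.

**Assumption 4.1 (Token-wise separatedness).** For some $r\ge1$ and $0<\delta\le1$, the set $\mathcal V$ is $\delta$-separated and its elements have norm at most $r$.

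Labels lie in $[C]$. All logarithmic factors will be expressed through

$$
\Lambda=\log(2nNCr/\delta).
$$

### 4.2 Next-token prediction setting

#### 4.2.1 Upper bound

The theorem has a free parameter $g$, which trades depth against precision. Its condition on the labels is forced by permutation equivariance.

**Theorem 4.1 (Next-token prediction).** *Suppose Assumption 4.1 holds. Let $y^{(1)},\dots,y^{(N)}\in[C]$ satisfy $y^{(i)}=y^{(j)}$ whenever $\mathbf X^{(i)}_{:,n}=\mathbf X^{(j)}_{:,n}$ and $\mathbf X^{(i)}\sim\mathbf X^{(j)}$. For every integer $g\ge1$ there is a Transformer*

$$
\mathcal N=\mathcal E_{\rm out}\circ\mathcal F_2^{\rm(FF)}\circ\mathcal F^{\rm(UA)}\circ\mathcal F_1^{\rm(FF)}\circ\mathcal E_{\rm in},
$$

*where $\mathcal F_1^{\rm(FF)}$ and $\mathcal F_2^{\rm(FF)}$ are stacks of feed-forward layers, such that $\mathcal N(\mathbf X^{(i)})_n=y^{(i)}$ for all $i\in[N]$, and*

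$$
\text{width}=4,\qquad \text{depth}\lesssim N/g+g\Lambda,\qquad \text{bit complexity}\lesssim\log d+g\Lambda .
$$

**Remark 4.1 (The original statement).** Let $N\ge2$ and $R=400\sqrt{3d}\,n^3rN^5\delta^{-1}\pi$. Then $\Lambda\le\log R+\log C$, so the choice $g=\lceil\sqrt{N/\log N}\rceil$ gives

$$
\begin{aligned}
\text{depth}&\lesssim\sqrt{N\log N}+\sqrt{N/\log N}\,\max\{\log R,\log C\},\\
\text{bit complexity}&\lesssim\log d+\sqrt{N/\log N}\,\max\{\log R,\log C\}.
\end{aligned}
$$

These are the bounds of Kajitsuka & Sato (2025, Theorem B.1), the formal version of their Theorem 4.1. If $n,C,r/\delta=N^{O(1)}$, then $\Lambda=O(\log N)$. In that case our model has depth $O(\sqrt{N\log N})$ for every $d$, and $O(d+\sqrt{N\log N})$ parameters.

**Remark 4.2 (Other group sizes).** For $2\le B\le\sqrt N$, the choice $g=\lceil B/\sqrt{\log B}\rceil$ yields their limited-precision bound (Theorem F.1). The choice $g=\lceil\sqrt{N/\Lambda}\rceil$ gives depth $\lesssim\sqrt{N\Lambda}+\Lambda$. Such a rebalancing is mentioned in a footnote of their paper and is carried out for feed-forward networks by Yang & Yang (2026).

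#### 4.2.2 Proof outline of Theorem 4.1

The full proof is in Appendices A–C. It has three ingredients.

1. A linear functional turns tokens into widely spaced scalar ids (Lemma C.1).
2. Integer weights on fewer than $N$ tokens make the total weight of a sequence identify it up to permutation (Lemma A.1).
3. Any function on widely spaced scalars with at most $N$ nonzero values can be evaluated in depth $\lesssim N/g+g\Lambda$, without altering its argument (Lemma B.1).

The network applies the third ingredient to compute the token weights. Attention adds a large multiple of the total weight to each token id, producing a scalar context id. A second application maps context ids to labels.

#### 4.2.3 Lower bound

For completeness we recall why $\sqrt N$ is optimal. This argument is that of Kajitsuka & Sato (2025, Theorem 4.2), and the upper bound does not use it.

Goldberg & Jerrum (1995) proved that a concept class with $W$ real parameters has VC dimension $O(WT)$ if membership can be decided with $T$ arithmetic operations and comparisons. On a sequence that repeats one token, all columns stay equal and attention acts linearly on that column. A Transformer with $W$ parameters can therefore be evaluated on such a sequence in $T=O(W)$ operations. Shattering $N$ such sequences forces $W=\Omega(\sqrt N)$.

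### 4.3 Sequence-to-sequence prediction setting

The construction gives a context id to every position, so only the last lookup changes when every position has a label.

**Corollary 4.1 (Seq-to-seq prediction).** *Suppose Assumption 4.1 holds. Let $y^{(i)}_k\in[C]$ satisfy $y^{(i)}_k=y^{(j)}_l$ whenever $\mathbf X^{(i)}_{:,k}=\mathbf X^{(j)}_{:,l}$ and $\mathbf X^{(i)}\sim\mathbf X^{(j)}$. For every integer $g\ge1$, a Transformer of the same form, with width $4$, depth $\lesssim nN/g+g\Lambda$ and bit complexity $\lesssim\log d+g\Lambda$, satisfies $\mathcal N(\mathbf X^{(i)})_k=y^{(i)}_k$ for all $i$ and $k$.*

Taking $g=\lceil\sqrt{nN/\Lambda}\rceil$ recovers the depth $\tilde O(\sqrt{nN})$ of Kajitsuka & Sato (2025, Corollary 4.1).

## 5 Conclusions

Optimal memorization by Transformers follows from a random projection, a greedy choice of token weights, and a compressed sum of trapezoids. Storing the biases of that sum removes the separate label decoder, the matching test, and the analysis of inputs that match no record. Our argument concerns upper bounds only. It does not address the question of Kajitsuka & Sato whether softmax attention can beat $\sqrt{nN}$ in the seq-to-seq setting.

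## Appendix A. Proof of Main Results

**Lemma A.1 (Sequence ids).** *There is a function $\phi:\mathcal V\to\{0,\dots,N^3\}$, nonzero on fewer than $N$ tokens, such that the sums $S_i=\sum_{k=1}^n\phi(\mathbf X^{(i)}_{:,k})$ satisfy $S_i=S_j$ only if $\mathbf X^{(i)}\sim\mathbf X^{(j)}$.*

*Proof.* Start with $\phi=0$. Suppose that $S_i=S_j$ although some token $\mathbf u$ occurs a different number of times in $\mathbf X^{(i)}$ and $\mathbf X^{(j)}$. Increasing $\phi(\mathbf u)$ by any $c\in[N^2]$ makes these two sums differ.

The difference of any two sums is affine in $c$, so a pair of previously unequal sums becomes equal for at most one $c$. There are fewer than $N^2$ pairs, so some $c$ creates no new equality. With this choice, the number of distinct sums increases. The process therefore ends after at most $N-1$ steps, each of which raises one value of $\phi$ by at most $N^2$. ∎

### A.1 Next-token prediction setting

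*Proof of Theorem 4.1.* Put

$$
\Delta=C+N^3,\qquad U=\lceil 8\Delta(nN)^3r^2/\delta^2\rceil,\qquad K=2U+\Delta,
$$

and let $b$ be the least integer with $2^b>K(1+nN^3)+\Delta$. Take $\phi$ and $S_i$ from Lemma A.1 and $\mathbf v$ from Lemma C.1. Since $|\mathbf v^\top\mathbf u|\le U$ on $\mathcal V$, the **token ids**

$$
\tau(\mathbf u)=\mathbf v^\top\mathbf u+U+\Delta
$$

lie in $[\Delta,K]$. Distinct tokens have ids at least $\Delta$ apart.

**Construction of $\mathcal F_1^{\rm(FF)}$**: Let $\mathcal E_{\rm in}(\mathbf u)=(\mathbf v^\top\mathbf u,0,0,0)$. One layer adds $U+\Delta$ to $x$. We then apply Lemma B.1 with $M=N$ to the function $\tau(\mathbf u)\mapsto\phi(\mathbf u)$ on $\tau(\mathcal V)$. Each token $\mathbf u$ becomes $(\tau(\mathbf u),0,0,\phi(\mathbf u))$.

**Construction of the self-attention layer**: Use uniform attention with $\mathbf W^{(V)}=(0,0,0,1)$ and $\mathbf W^{(O)}=(nK,0,0,0)^\top$. At position $k$ of sequence $i$, it changes $x$ to the **context id**

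$$
x_{i,k}=\tau(\mathbf X^{(i)}_{:,k})+KS_i\in[\Delta,\,2^b-\Delta).
$$

If $S_i\ne S_j$, then $|x_{i,k}-x_{j,l}|\ge K-(K-\Delta)=\Delta$. If $S_i=S_j$, then $x_{i,k}-x_{j,l}$ is the difference of the two token ids. Hence the set of context ids is $\Delta$-separated, and

$$
x_{i,k}=x_{j,l}\quad\Longrightarrow\quad \mathbf X^{(i)}_{:,k}=\mathbf X^{(j)}_{:,l}\ \text{ and }\ \mathbf X^{(i)}\sim\mathbf X^{(j)}. \tag{1}
$$

**Construction of $\mathcal F_2^{\rm(FF)}$**: One layer clears the last coordinate by $z\leftarrow z-\sigma(z)$. By (1) and the condition on the labels, $x_{i,n}\mapsto y^{(i)}$ is a well-defined function on at most $N$ points, with values below $\Delta$. Apply Lemma B.1 to it with $M=N$, and let $\mathcal E_{\rm out}$ return $z$. Then $\mathcal N(\mathbf X^{(i)})_n=y^{(i)}$.

**Model complexity**: The numbers $U$, $nK$ and $2^b$ are bounded by a fixed power of $2nNCr/\delta$, so $b\lesssim\Lambda$. The width is 4, and the depth is at most

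$$
2+2\big(\lceil N/g\rceil+4g(b+1)\big)\lesssim N/g+g\Lambda .
$$

The entries of $\mathbf v$ have $\lesssim\log d+\Lambda$ bits. All other parameters are integers with $\lesssim g\Lambda$ bits. ∎

### A.2 Sequence-to-sequence setting

*Proof of Corollary 4.1.* By (1), the function $x_{i,k}\mapsto y^{(i)}_k$ is well defined. Use it in the construction of $\mathcal F_2^{\rm(FF)}$, with $M=nN$. ∎

## Appendix B. Memorization of Feed-Forward Networks

**Lemma B.1 (Lookup).** *Let $M,g,b\ge1$ and $\Delta\ge2$ be integers. Let $P\subset[\Delta,2^b-\Delta)$ be a $\Delta$-separated set of reals, and let $f:P\to\{0,\dots,\Delta-1\}$ be nonzero at no more than $M$ points. Then a stack of at most $\lceil M/g\rceil+4g(b+1)$ feed-forward layers, with $m=4$ and $q=2$, maps*

$$
(x,0,0,0)\mapsto(x,0,0,f(x))\qquad\text{for every }x\in P.
$$

*Its parameters are integers of absolute value at most $2^{4gb}$.*

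*Proof.*

**Stage I: Writing $f$ as a list of biases.** For $p\in P$, put $a=\lfloor p\rfloor$ and $h=f(p)$, and define the trapezoid

$$
T_p(x)=\sigma\big(x-(a-h)\big)-\sigma(x-a)+\sigma\big(x-(a+1+h)\big)-\sigma\big(x-(a+1)\big).
$$

It equals $h$ on $[a,a+1]$ and vanishes outside $(a-h,\,a+1+h)$. Since $h+1\le\Delta$, it equals $f(p)$ at $p$ and zero at every other point of $P$. Its four biases $a-h,\ a,\ a+1+h,\ a+1$ are integers in $[0,2^b)$.

Cut the sorted support of $f$ into consecutive nonempty groups $G_1,\dots,G_J$ of at most $g$ points each, with $J\le\lceil M/g\rceil$. Put $G_0=\varnothing$. For $0\le j\le J$, list the biases of the trapezoids of $G_j$, four at a time in the order above. Pad the list with zeros to obtain $\beta_{j,0},\dots,\beta_{j,4g-1}$, and pack it into the integer

$$
W_j=\sum_{l=0}^{4g-1}\beta_{j,l}\,2^{bl}\in[0,2^{4gb}).
$$

In particular, $W_0=0$.

For $x\in P$, let $j(x)$ be the largest $j\ge1$ with $\min G_j\le x$, or $0$ if there is none. If $f(x)\ne0$, then $x\in G_{j(x)}$. Thus every $x\in P$ satisfies

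$$
f(x)=\sum_{p\in G_{j(x)}}T_p(x)=\sum_{l=0}^{4g-1}(-1)^l\,\sigma\big(x-\beta_{j(x),l}\big), \tag{2}
$$

where the padding terms cancel in pairs.

**Stage II: Evaluating the list.** Starting from $(x,w,t,z)=(x,0,0,0)$, perform the following updates. Each is one feed-forward layer with two hidden neurons.

$$
\begin{array}{ll}
\text{for } j=1,\dots,J: & \\
\qquad w\leftarrow w+(W_j-W_{j-1})\,\theta\big(x-\lfloor\min G_j\rfloor\big) & \text{(select)}\\[4pt]
\text{for } l=4g-1,\dots,0: & \\
\qquad\text{for } e=b-1,\dots,0: & \\
\qquad\qquad (w,t)\leftarrow(w,t)+(-2^{bl+e},\,2^e)\,\theta\big(w-2^{bl+e}\big)\quad & \text{(read)}\\
\qquad (t,z)\leftarrow(t,z)+\big(-\sigma(t),\ (-1)^l\sigma(x-t)\big) & \text{(add)}
\end{array}
$$

**Verification of behavior and model complexity.** A point $x\in P$ satisfies either $x\ge\min G_j$ or $x\le\min G_j-2$. The factor $\theta$ in (select) is 1 in the first case and 0 in the second. The first loop therefore telescopes to $w=W_{j(x)}$.

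By induction, $w$ is an integer in $[0,2^{bl+e+1})$ just before the (read) step with indices $(l,e)$. The factor $\theta$ in that step is then the bit of $w$ with place value $2^{bl+e}$. The step removes this bit from $w$, which maintains the induction, and adds it to $t$ with place value $2^e$.

Starting from $t=0$, the inner loop thus ends with $t=\beta_{j(x),l}$. The (add) step adds the $l$-th term of (2) to $z$ and resets $t$ to 0. At the end, $w=t=0$ and $z=f(x)$, while $x$ has never changed.

There are $J+4g(b+1)$ layers, and all their weights and biases are integers of absolute value at most $2^{4gb}$. ∎

## Appendix C. Technical Lemma

**Lemma C.1 (Token ids).** *Under Assumption 4.1, for every $\Delta\ge1$ there is $\mathbf v\in\mathbb R^d$ with $\|\mathbf v\|\le8\Delta|\mathcal V|^3r/\delta^2$, whose entries have at most $\lceil\log(2rd)\rceil$ bits after the binary point, such that*

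$$
|\mathbf v^\top(\mathbf u-\mathbf u')|\ge\Delta\qquad\text{for all distinct }\mathbf u,\mathbf u'\in\mathcal V .
$$

*Proof.* Let $\mathbf v_0=8\Delta\delta^{-2}\sum_{\mathbf u\in\mathcal V}c_{\mathbf u}\mathbf u$, where the $c_{\mathbf u}$ are independent and uniform on $[\,|\mathcal V|^2\,]$. This vector always satisfies the norm bound.

Fix $\mathbf u\ne\mathbf u'$. Since

$$
\mathbf u^\top(\mathbf u-\mathbf u')-\mathbf u'^\top(\mathbf u-\mathbf u')=\|\mathbf u-\mathbf u'\|^2\ge\delta^2,
$$

one of $c_{\mathbf u},c_{\mathbf u'}$ has a coefficient of absolute value at least $4\Delta$ in $\mathbf v_0^\top(\mathbf u-\mathbf u')$. Given all the other variables, at most one value of that variable puts this expression in $(-2\Delta,2\Delta)$. This event therefore has probability at most $|\mathcal V|^{-2}$. There are fewer than $|\mathcal V|^2$ pairs, so some $\mathbf v_0$ separates all of them by at least $2\Delta$.

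Obtain $\mathbf v$ by truncating each entry of $\mathbf v_0$ toward zero after $\lceil\log(2rd)\rceil$ binary places. The norm does not increase, and each $\mathbf v_0^\top(\mathbf u-\mathbf u')$ changes by at most $2r\sqrt d/(2rd)\le1\le\Delta$. ∎
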